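# Two-Point Resolution of Weighted Total-Variation Minimization on a Bounded Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liu and Wang showed that a fixed relative phase $0<|\theta|<\pi$ improves the two-point location limit to the order $(\sigma/m)^{1/2}$, where $\sigma/m$ is the noise-to-signal ratio. They also observed numerically that the convex method can fall short of their limits. We determine the resolution of this method, formulated as off-grid total-variation minimization on a known window $[-L,L]$ from data on a band $[-\Omega,\Omega]$, with $\Omega L\ge1$. The phase $\theta\ne0$ and the amplitude ratio are fixed. The noise tends to zero first, and the tolerance on the recovered locations and amplitudes second. In this limit the resolution is $|\theta|/K$, uniformly in the window, where the effective cutoff frequency $K$ is determined by an elliptic integral. We then ask how far a data-independent weight can improve the method. The best gain is exactly $\pi/2$ when $\Omega L=o(\log(m/\sigma))$, and it is bounded by an absolute constant for all the windows considered. For a window of one Rayleigh length, the best weighted resolution is asymptotically
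$$\frac{|\theta|}{\Omega}\,\frac{\log\log(m/\sigma)}{\log(m/\sigma)}.$$
Hence no such weight gives a power law.

*Index Terms:* Super-resolution, two-point resolution, relative phase, total variation, lower bounds.

## I. Introduction

Two coherent echoes in one resolution cell, such as a direct return and its surface reflection, usually arrive with different phases. He, Liu and Wang [1] showed that this helps. For two sources in a window of one Rayleigh length, the separation needed for stable localization drops from the order $(\sigma/m)^{1/3}$ for in-phase sources to the order $(\sigma/m)^{1/2}$ for a fixed phase $0<|\theta|<\pi$.

Their experiments give a mixed picture of the convex ($\ell_1$) method. At $\theta=5^\circ$ its fitted slope is close to the predicted one. At $72^\circ$ the slope is roughly right but the transition curve is irregular, and at $175^\circ$ the method degrades badly. No resolution law for the method is derived in [1].

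The usual Rayleigh-scale lower bounds for convex methods do not supply this law. They apply Bernstein's inequality to a dual certificate that is bounded by one everywhere. If the program is restricted to a known window, the certificate can be very large outside it, and it can then oscillate inside faster than the band suggests. We quantify this effect sharply, and then optimize it over all weights.

### A. Related Work

Algorithm-independent limits for clustered sources, for both locations and amplitudes, are powers of the noise level [2], [3]. Recent work shows that ESPRIT attains the worst-case scaling [4] and studies the effect of phases on statistical error bounds [5].

Total-variation minimization recovers complex sources whose separation is a sufficiently large multiple of the Rayleigh length [6], [7], and it does so stably [8]. On the circle, a separation of this order is necessary [9]–[11]; see [12] for support stability. The use of Markov–Bernstein inequalities for such lower bounds appears in [9], [10]. The two-point threshold $|\theta|/\Omega$ without a window is an elementary consequence of these inequalities, and we do not claim it as new.

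Positive sources need no separation [13], and convex methods recover them with power-law stability [14]. The noiseless problem is Beurling's minimal extrapolation problem [13], [15]. For exact polynomial moments on an interval, a sufficient separation condition in the arccosine metric is given in [16].

It is classical that a known support permits a limited, noise-dependent extrapolation of the spectrum [17], [18]. We bound this extrapolation by the two-constants method of complex analysis. The elliptic integral that arises is familiar from the asymptotics of prolate spheroidal wave functions [19]. Here a single majorant, applied once in frequency and once in space, gives matching bounds for the convex program.

Fixed weights were used for positive sources in [20], and data-dependent reweighting was proposed in [21]. Our weighted construction uses the standard idea that a weight redistributes the oscillations of a polynomial [22]. We know of no earlier sharp law for the windowed program with noise, and of no earlier sharp lower bound over all weights.

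### B. Our Contributions

The two-point results hold for fixed $\theta\neq0$ and amplitude ratio, $\Omega L\ge1$, small tolerance and small noise.

- **A sharp law for the convex method.** The unweighted resolution limit is asymptotically $|\theta|/K$, with $K$ defined in (5) (Theorem III.1). For any fixed source pattern placed at the centre of the window on the scale $1/K$, with noise at most $\sigma/2$, the program behaves like noiseless minimal extrapolation with cutoff $K$ (Theorem III.2).

- **A lower bound for every weight.** No data-independent weight improves the limit by more than an absolute factor (Theorem IV.2). The weight may depend on the noise level, the phase and the amplitudes. It must be positive and continuous, but may vary arbitrarily fast and over any range.

- **The optimal gain.** If $\Omega L=o(\log(m/\sigma))$, the best weighted limit is asymptotically $2|\theta|/(\pi K)$, and explicit weights approach it (Theorem IV.1).

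Section II gives the model and definitions. Sections III and IV treat the unweighted and weighted programs, and Section V concludes. All proofs are in the appendices.

## II. Model Setting and Resolution Limits

### A. Model Setting

Let $I=[-L,L]$, and consider
$$\mu=a_1\delta_{y_1}+a_2\delta_{y_2},\qquad a_1=me^{i\theta_1},\quad a_2=\beta me^{i\theta_2},\tag{1}$$
with $y_1,y_2\in I$, $m>0$ and $\beta\ge1$. Put $d=|y_1-y_2|$, and let $\theta=\theta_1-\theta_2$ be reduced to $[-\pi,\pi]$. The data are
$$\mathbf Y(\omega)=\mathscr F[\mu](\omega)+\mathbf W(\omega),\qquad |\mathbf W(\omega)|\le\sigma,\qquad|\omega|\le\Omega,\tag{2}$$
where $\mathscr F[\mu](\omega)=\int e^{i\omega x}\,d\mu(x)$. Throughout, $0<\sigma<m$, $\Omega L\ge1$, and the parameters $\theta\ne0$ and $\beta$ are fixed. The window of [1] corresponds to $L=\pi/(2\Omega)$.

A *weight* is a continuous function $w:I\to(0,\infty)$. The weighted convex method solves
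$$\min_\nu\int_I w\,d|\nu|\quad\text{subject to}\quad\sup_{|\omega|\le\Omega}|\mathscr F[\nu](\omega)-\mathbf Y(\omega)|\le\sigma\tag{3}$$
over complex measures on $I$. Minimizers exist by weak-$*$ compactness. We write $\|\nu\|$ for the total variation and $B_r(y)=(y-r,y+r)$.

### B. Definitions of Resolution Limits

A minimizer of (3) need not have exactly two atoms, so we define success through its mass near the sources.

**Definition II.1.** Let $0<\eta<1/2$. A measure $\nu$ *$\eta$-resolves* $\mu$ if
$$|\nu(B_{\eta d}(y_j))-a_j|\le\eta m\quad(j=1,2),\qquad\|\nu\|\le\|\mu\|+\eta m.\tag{4}$$

For $w\equiv1$, every minimizer satisfies the last condition, because $\mu$ is feasible.

**Definition II.2.** The *resolution limit* $R_\eta(w)$ is the infimum of the numbers $D>0$ with the following property: for all $y_1,y_2\in I$ with $d\ge D$ and every noise in (2), every minimizer of (3) $\eta$-resolves $\mu$.

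Thus $w$ may be tuned to $\sigma,m,\theta,\beta,\Omega,L$ and $\eta$, but one weight must serve all source positions.

### C. Effective Cutoff Frequency

The function
$$J(s)=\int_1^s\sqrt{\frac{s^2-t^2}{t^2-1}}\,dt,\qquad s>1,$$
increases continuously from $0$ to $\infty$. Define $s$, $K$ and $N$ by
$$\Omega L\,J(s)=\log\frac m\sigma,\qquad K=s\Omega,\qquad N=KL.\tag{5}$$
The integrand lies between $(s-t)/t$ and $s/\sqrt{t^2-1}$. Therefore
$$N(\log s-1)\le\log\frac m\sigma\le N\log(2s).\tag{6}$$
Since $s\le N$, it follows that $N\to\infty$ as $\sigma/m\to0$, uniformly over $\Omega L\ge1$.

For wide windows, with $\log(m/\sigma)=o(\Omega L)$, we have $K\sim\Omega$. The opposite condition $\Omega L=o(\log(m/\sigma))$ is equivalent to $s\to\infty$. For fixed $\Omega L$, (6) gives
$$K\sim\frac1L\,\frac{\log(m/\sigma)}{\log\log(m/\sigma)}.\tag{7}$$

## III. Unweighted Convex Method $(w\equiv1)$

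### A. Theoretical Bounds

The proofs for this section are in Appendix B.

**Theorem III.1.** Let $w\equiv1$, $0<\kappa<1$ and $0<\eta<1/2$. There is $\varepsilon_0=\varepsilon_0(\theta,\beta,\kappa,\eta)>0$ such that the following holds whenever $\sigma/m\le\varepsilon_0$ and $\Omega L\ge1$. If
$$d\ge(1+\kappa)\frac{|\theta|}{K},\tag{8}$$
then for every noise in (2), every minimizer $\eta$-resolves $\mu$.

Moreover, suppose that $y_1=-y_2$, $|\mathbf W|\le\sigma/2$ and $2\eta<1+\beta-|1+\beta e^{i\kappa\theta}|$. If
$$0<d\le(1-\kappa)\frac{|\theta|}{K},\tag{9}$$
then no minimizer $\eta$-resolves $\mu$.

The same cutoff governs any number of sources. A *minimal extrapolation* of a finite complex measure $\mu_0$ on $\mathbb R$ is a solution of
$$\min\{\|\nu\|:\ \mathscr F[\nu]=\mathscr F[\mu_0]\ \text{on }[-1,1]\},\tag{10}$$
where $\nu$ ranges over finite complex measures on the whole line.

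**Theorem III.2.** Fix a compactly supported complex measure $\mu_0$. Consider a sequence of problems (2)–(3) with $w\equiv1$, $\sigma/m\to0$, $\Omega L\ge1$ and $|\mathbf W|\le\sigma/2$, in which the source is the image of $m\mu_0$ under $x\mapsto x/K$. Let $\nu_k$ be the image under $x\mapsto Kx$ of a minimizer of the $k$th problem, divided by $m$.

Then every subsequence has a further subsequence along which $\nu_k$ converges weak-$*$ to a minimal extrapolation $\nu_\infty$ of $\mu_0$, and $\|\nu_k\|\to\|\nu_\infty\|$.

**Remark III.1.** The failure below the threshold affects locations as well as amplitudes. Take a centred pair with $Kd=t|\theta|$ for a fixed $t\in(0,1)$. By (19) below, every limit $\nu_\infty$ has smaller norm than $\mu_0$. Its Fourier transform agrees with that of $\mu_0$ on an interval, so it cannot have compact support. Hence, for each fixed $A$, the mass of the minimizer outside $[-Ad,Ad]$ is eventually at least a fixed multiple of $m$.

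### B. Comparison With the Computational Resolution Limit

The bounds in [1] are organized by $\min\{|\theta|,\pi-|\theta|\}$, and their order improves when this quantity is large. The limit of the convex method is instead proportional to $|\theta|$, so it is worst for opposite phases. This is consistent with the contrast observed in [1] between $5^\circ$ and $175^\circ$.

By (7), the limit decays only logarithmically on a fixed window. For program (3) and criterion (4), a constant slope in the $\log d$–$\log\sigma$ plane therefore cannot persist as $\sigma\to0$ at any fixed nonzero phase.

## IV. Weighted Convex Methods

### A. Theoretical Bounds

The proofs for this section are in Appendix C. For $0<\gamma\le1/10$, put $\ell=\lfloor(1-\gamma)N/2\rfloor$ and
$$w_\gamma(x)=\frac{\Gamma(\ell+\frac12+u)\,\Gamma(\ell+\frac12-u)}{\Gamma(\ell+\frac12)^2},\qquad u=(1-\gamma)\frac{\ell x}{L}.\tag{11}$$
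This weight does not depend on $\theta$ or $\beta$.

**Theorem IV.1.** Let $0<\kappa<1$. There is $\eta_0>0$ such that, for each $0<\eta\le\eta_0$, there is $s_0$ with the following property. If $\Omega L\ge1$ and $K/\Omega\ge s_0$, then
$$R_\eta(w_{\kappa/10})\le(1+\kappa)\frac{2|\theta|}{\pi K}.\tag{12}$$
Moreover, every weight $w$ satisfies
$$R_\eta(w)\ge(1-\kappa)\frac{2|\theta|}{\pi K}.\tag{13}$$

Without the assumption on $K/\Omega$, we obtain the optimal order.

**Theorem IV.2.** There are an absolute constant $c_0>0$, and numbers $\eta_0,\varepsilon_0>0$ depending only on $\theta$ and $\beta$, such that
$$R_\eta(w)\ge c_0\frac{|\theta|}{K}$$
for every weight $w$, whenever $\eta\le\eta_0$, $\sigma/m\le\varepsilon_0$ and $\Omega L\ge1$.

**Remark IV.1.** The failures in Theorems III.1, IV.1 and IV.2 already occur with $\mathbf W=0$. These lower bounds also remain valid if the residual in (3) is measured in any seminorm dominated by the supremum norm. This includes the root-mean-square residual over finitely many frequencies, which is, up to normalization, the residual used in the experiments of [1].

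**Remark IV.2.** Informally, when $K/\Omega$ is large, the certificates behave like polynomials of degree $N$. Without a weight, their oscillations follow the arcsine density. The weight (11) makes this density nearly uniform, which raises its minimum by the factor $\pi/2$. The lower bound (13) shows that no weight does better, including weights that vary on the scale of the separation.

### B. Comparison for a Window of One Rayleigh Length

Theorems III.1 and IV.1, together with (7), give the following.

**Corollary IV.1.** Let $L=\pi/(2\Omega)$ and
$$X=\frac{|\theta|}{\Omega}\,\frac{\log\log(m/\sigma)}{\log(m/\sigma)}.$$
For each $\kappa>0$ and each sufficiently small fixed $\eta$, the bounds
$$\Big|\frac{R_\eta(1)}{X}-\frac\pi2\Big|\le\kappa,\qquad\Big|\frac{\inf_wR_\eta(w)}{X}-1\Big|\le\kappa$$
hold for all sufficiently small $\sigma/m$.

The table restates these laws in terms of $\mathrm{SRF}=\pi/(\Omega d)$, for fixed $0<|\theta|<\pi$. Its first row uses the location criterion of [1].

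| Method | Required $\log(m/\sigma)$, to leading order |
|---|---|
| Two-point admissible fit [1] | $2\log\mathrm{SRF}$ |
| Unweighted convex method | $\frac{\lvert\theta\rvert}{2}\,\mathrm{SRF}\log\mathrm{SRF}$ |
| Best data-independent weight | $\frac{\lvert\theta\rvert}{\pi}\,\mathrm{SRF}\log\mathrm{SRF}$ |

## V. Conclusion

At small noise and tolerance, total-variation minimization on a known window resolves a pair with fixed phase $\theta\ne0$ down to $|\theta|/K$. Data-independent weights gain only a bounded factor, and the best factor is $\pi/2$ when $\Omega L=o(\log(m/\sigma))$. These programs therefore cannot attain the power laws of [1] under criterion (4).

The results are asymptotic. They do not cover phases that tend to zero with the noise, peak-picking rules applied to the minimizer, or data-dependent reweighting. The sharp weighted constant for wider windows also remains open.

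## Appendix A. Preliminaries

Write $\operatorname{sinc}x=(\sin x)/x$. Let $\mathcal B_\tau$ be the space of entire functions of exponential type at most $\tau$ that are bounded on $\mathbb R$, with the supremum norm on $\mathbb R$. We use three classical facts about $f\in\mathcal B_\tau$ [23, Chs. 6 and 11]:

- $|f(z)|\le\|f\|_\infty e^{\tau|\operatorname{Im}z|}$ for all $z\in\mathbb C$.
- $\|f'\|_\infty\le\tau\|f\|_\infty$ (Bernstein).
- If $f$ is real on $\mathbb R$, then $(f')^2+\tau^2f^2\le\tau^2\|f\|_\infty^2$ on $\mathbb R$ (Duffin–Schaeffer).

Constants $c,C>0$ may depend on $\theta$, $\beta$ and the auxiliary parameter $\gamma$.

**Lemma A.1.** Let $f\in\mathcal B_{\Omega L}$ satisfy $|f|\le1$ on $[-1,1]$ and $|f|\le m/\sigma$ on $\mathbb R$. Then, for $0<\gamma<1$,
$$|f(x)|\le\max\Big\{1,\ \frac m\sigma e^{-\frac23\gamma^{3/2}N}\Big\}\qquad(x\in\mathbb R,\ |x|\le(1-\gamma)s),\tag{14}$$
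$$|f(z)|\le\exp\big(N|\operatorname{Im}z|(1+2|z|^2)\big)\qquad(|z|\le1/2).\tag{15}$$

*Proof.* In the upper half-plane, define
$$\varphi(z)=\sqrt{1+\frac{s^2-1}{1-z^2}},\qquad U(z)=\operatorname{Im}\int_0^z\varphi(\zeta)\,d\zeta.$$
The radicand avoids $(-\infty,0]$ there, so the principal root is analytic. Its boundary values are positive for $|x|<1$ and $|x|>s$. On $\pm(1,s)$ they equal $\pm i\sqrt{(s^2-x^2)/(x^2-1)}$. Thus $U$ is even on $\mathbb R$, vanishes on $[-1,1]$, and equals $J(s)$ for $|x|\ge s$.

Extend $U$ by $U(\bar z)=U(z)$. Its normal derivative $\operatorname{Re}\varphi$ vanishes on $\pm(1,s)$. Hence $U$ is continuous on $\mathbb C$ and harmonic outside
$$E=(-\infty,-s]\cup[-1,1]\cup[s,\infty).$$
Since $\varphi(z)=1+O(z^{-2})$ at infinity, the function $U(z)-|\operatorname{Im}z|$ is bounded.

It follows that $\log|f|-\Omega LU$ is subharmonic and bounded above in $\mathbb C\setminus E$. It is at most zero on $E$, by (5). For functions bounded above, the maximum principle allows the single exceptional boundary point $\infty$ [24, Sec. 3.6]. Therefore $|f|\le e^{\Omega LU}$ everywhere.

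For $1<|x|\le(1-\gamma)s$,
$$J(s)-U(x)\ge\int_{(1-\gamma)s}^s\sqrt{1-t/s}\,dt=\tfrac23\gamma^{3/2}s.$$
This gives (14). For $|z|\le1/2$ we have $|\varphi(z)|\le s(1+2|z|^2)$. Integrating vertically from the real axis gives (15). ∎

If $\rho$ is a measure on $I$ with $\|\rho\|\le Bm$ and $|\mathscr F[\rho]|\le B\sigma$ on the band, the lemma applies to
$$f(z)=\mathscr F[\rho](\Omega z)/(B\sigma).\tag{16}$$
We will also apply it in the spatial variable, to the dual certificates provided by the next lemma.

**Lemma A.2.** Let $\mu$ be a measure on $I$. Consider (3) with $\mathbf Y=\mathscr F[\mu]$ and residual bound $\sigma'>0$, and suppose that its optimal value $V$ is positive. Then there is a complex measure $\lambda$ on $[-\Omega,\Omega]$ such that $q(x)=\int e^{i\omega x}d\lambda(\omega)$ satisfies
$$|q|\le w\ \text{on }I,\qquad V+\sigma'\|\lambda\|\le\operatorname{Re}\int q\,d\mu.\tag{17}$$
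Every minimizer $\nu$ satisfies $q\,d\nu=w\,d|\nu|$. The same holds for any residual seminorm dominated by the supremum norm.

*Proof.* In $C[-\Omega,\Omega]$, the open residual ball of radius $\sigma'$ about $\mathscr F[\mu]$ is disjoint from the convex set $\{\mathscr F[\nu]:\int w\,d|\nu|<V\}$. The Hahn–Banach and Riesz theorems give a measure $\lambda\ne0$ with
$$V\max_I\frac{|q|}{w}\le\operatorname{Re}\int q\,d\mu-\sigma'\|\lambda\|_\circ.$$
Here $\|\lambda\|_\circ\ge\|\lambda\|$ is the norm dual to the residual seminorm. The inequality shows that $q$ does not vanish identically on $I$. Normalizing the maximum to one gives (17).

For a minimizer $\nu$, feasibility gives
$$\operatorname{Re}\int q\,d\nu\ge\operatorname{Re}\int q\,d\mu-\sigma'\|\lambda\|_\circ\ge\int w\,d|\nu|.$$
Since $|q|\le w$, this forces $q\,d\nu=w\,d|\nu|$. ∎

**Lemma A.3.** Let $a_1,a_2\ne0$ have relative phase $\theta$. If $f\in\mathcal B_\tau$, $\|f\|_\infty\le1$ and $\tau|y_1-y_2|\le|\theta|$, then
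$$|a_1f(y_1)+a_2f(y_2)|\le\big||a_1|+|a_2|e^{i\psi}\big|,\qquad\psi=|\theta|-\tau|y_1-y_2|.$$

*Proof.* By continuity we may assume $\|f\|_\infty<1$. Identify $\mathbb C$ with $\mathbb R^2$, and apply the Duffin–Schaeffer inequality to each $\operatorname{Re}(e^{i\alpha}f)$. It shows that the matrix with columns $f(x)$ and $f'(x)/\tau$ has norm at most one. Hence
$$(1-|f|^2)(\tau^2-|f'|^2)\ge\langle f,f'\rangle^2.$$
Equivalently, the curve $\tilde f=(f,\sqrt{1-|f|^2})$ on the unit sphere has speed at most $\tau$.

Let $\alpha_j\in[0,\pi]$ be the angle between $\tilde f(y_j)$ and $(\bar a_j/|a_j|,0)$. The spherical triangle inequality gives $\alpha_1+\alpha_2\ge\psi$. Also,
$$\operatorname{Re}\sum_ja_jf(y_j)=|a_1|\cos\alpha_1+|a_2|\cos\alpha_2.$$
Decrease the angles until their sum is $\psi$. The right side can only increase, and it becomes $\operatorname{Re}[e^{-i\alpha_1}(|a_1|+|a_2|e^{i\psi})]$. This bounds the real part. Multiplying $f$ by a unimodular constant bounds the modulus. ∎

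The next lemma follows the certificate argument of [8], using a modulated certificate for positive sources. Its constants do not depend on the moduli of the amplitudes.

**Lemma A.4.** Let $0<\gamma\le1/4$. Let $\mu=a_1\delta_{y_1}+a_2\delta_{y_2}$ have nonzero amplitudes with relative phase $\theta$, and let $d\ge|\theta|/(1-2\gamma)$. There is $f\in\mathcal B_1$, depending only on $\gamma$, the locations and the phases, with $\|f\|_\infty\le1$ and $a_jf(y_j)=|a_j|$, for which the following holds.

Let $\nu$ be a measure on a compact interval $I'\ni y_1,y_2$, and put $\rho=\nu-\mu$. Suppose that
$$\|\nu\|\le\|\mu\|+b,\qquad|\mathscr F[\rho](\omega)|\le b\quad(|\omega|\le1-\gamma).$$
Then:

1. $\|\nu\|-\operatorname{Re}\int f\,d\nu\le6b$.
2. $|\int g\,d\rho|\le Cb\|g\|_{C^2(I')}$ for all $g\in C^2(I')$.
3. $|\nu(B_{\eta d}(y_j))-a_j|\le C_\eta b$ for $j=1,2$ and $0<\eta<1/2$.

*Proof.* Put
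$$G_j(x)=1-\operatorname{sinc}^2\frac{\gamma(x-y_j)}4,\qquad\Delta(x)=\min\{1,|x-y_1|,|x-y_2|\}.$$
Since $d\ge|\theta|$, we have $c\Delta^2\le G_1G_2\le1$.

Choose real $\alpha,\alpha_0$ with $|\alpha|=|\theta|/d\le1-2\gamma$ so that
$$f(x)=e^{i(\alpha x+\alpha_0)}(1-G_1(x)G_2(x))$$
satisfies $a_jf(y_j)=|a_j|$. This function is the Fourier transform of a measure of norm at most $5$ on $[-1+\gamma,1-\gamma]$. Thus $|\int f\,d\rho|\le5b$, which proves part 1. Since $1-|f|=G_1G_2$, part 1 also gives
$$\int\Delta^2\,d|\nu|\le Cb.\tag{18}$$

For part 2, let $\|g\|_{C^2}\le1$. The function $G_j$ has a double zero at $y_j$ and is bounded below at the other source. Hence there are coefficients $A_j,A_j'=O(1)$ such that
$$h(x)=\sum_{j=1}^2G_{3-j}(x)\Big(A_j+A_j'\sin\frac{x-y_j}2\Big)$$
matches $g$ and $g'$ at both sources. The spectrum of $h$ lies in $[-1+\gamma,1-\gamma]$, so $|\int h\,d\rho|\le Cb$. Taylor's theorem gives $|g-h|\le C\Delta^2$ on $I'$, and (18) proves part 2.

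For part 3, apply part 2 to a smooth cutoff that equals one on $B_{\eta|\theta|/2}(y_j)$ and is supported in $B_{\eta|\theta|}(y_j)$. This cutoff differs from the indicator of $B_{\eta d}(y_j)$ by at most $C_\eta\Delta^2$, so (18) completes the proof. ∎

## Appendix B. Proofs of Results in Section III

### A. Proof of Theorem III.1

We first prove that (8) suffices. Let $\nu$ be a minimizer and $\rho=\nu-\mu$. Then $\|\nu\|\le\|\mu\|$, so $\|\rho\|\le2(1+\beta)m$. Also, $|\mathscr F[\rho]|\le2\sigma$ on the band.

Take $\gamma=\kappa/4$. By (14) and (16),
$$\sup_{|\omega|\le(1-\gamma)K}|\mathscr F[\rho](\omega)|\le2(1+\beta)m\max\Big\{\frac\sigma m,\ e^{-\frac23\gamma^{3/2}N}\Big\}=o(m),$$
uniformly in the window, the positions and the noise. After the dilation $x\mapsto Kx$, the separation is at least $(1+\kappa)|\theta|\ge|\theta|/(1-2\gamma)$. Lemma A.4 now gives (4) for small $\sigma/m$.

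We next prove failure under (9). If the assertion were false, there would be a sequence of instances with $\sigma/m\to0$, each having a minimizer $\nu$ that $\eta$-resolves $\mu$. We may normalize $\theta_2=0$ and assume that $Kd$ converges to some $d_0\le(1-\kappa)|\theta|$.

Let $V$ be the optimal value for the data $\mathscr F[\mu]$ and the residual bound $\sigma/2$. Since $|\mathbf W|\le\sigma/2$, we have $0<\|\nu\|\le V$. Lemma A.2 gives $q\in\mathcal B_\Omega$ with
$$|q|\le1\ \text{on }I,\qquad\|q\|_\infty\le\frac{2\|\mu\|}\sigma,\qquad\|\nu\|\le\operatorname{Re}\int q\,d\mu.$$

Put $B=\max\{1,2\|\mu\|/m\}$, and apply (15) to $q(Lz)/B$. This yields
$$|q(z/K)|\le B\exp\big(|\operatorname{Im}z|(1+2|z|^2/N^2)\big)\qquad(|z|\le N/2).$$
Since $N\to\infty$, Montel's theorem gives a subsequence along which $q(z/K)$ converges locally uniformly to an entire function $f$ of type at most one. We have $|q(x/K)|\le1$ for real $|x|\le N$, so $\|f\|_\infty\le1$. Lemma A.3 then gives
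$$\limsup\frac{\|\nu\|}m\le|1+\beta e^{i(|\theta|-d_0)}|\le|1+\beta e^{i\kappa\theta}|.\tag{19}$$
On the other hand, (4) implies $\|\nu\|/m\ge1+\beta-2\eta$. This contradicts the assumption on $\eta$. ∎

### B. Proof of Theorem III.2

The source lies in $I$ for large $k$, because $N\to\infty$. Hence $\|\nu_k\|\le\|\mu_0\|$, and we may pass to a weak-$*$ limit $\nu_\infty$.

By (14) and (16), $\mathscr F[\nu_k-\mu_0]\to0$ uniformly on compact subsets of $(-1,1)$. Testing against functions in $C_c^\infty(-1,1)$ shows that $\nu_\infty$ is feasible for (10).

If $\nu_k=0$ for infinitely many $k$, the conclusion is immediate. Otherwise, the certificate and Montel arguments of the preceding proof apply unchanged. Along a subsequence, they give $f\in\mathcal B_1$ with $\|f\|_\infty\le1$ and
$$\limsup\|\nu_k\|\le\operatorname{Re}\int f\,d\mu_0.$$

Let $\nu'$ be any feasible measure for (10). For $0<\delta<1$, the function $f((1-\delta)x)\operatorname{sinc}^2(\delta x/2)$ is integrable and has spectrum in $[-1,1]$. Its integrals against $\nu'$ and $\mu_0$ therefore agree. Letting $\delta\to0$ gives $\int f\,d\nu'=\int f\,d\mu_0$. Consequently,
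$$\|\nu_\infty\|\le\liminf\|\nu_k\|\le\limsup\|\nu_k\|\le\|\nu'\|.$$
So $\nu_\infty$ is minimal. Taking $\nu'=\nu_\infty$ proves convergence of the norms. ∎

## Appendix C. Proofs of Results in Section IV

Put $t_j=(j-\frac12)\pi$, and factor $\cos z=D_\ell(z)\Pi_\ell(z)$, where
$$D_\ell(z)=\prod_{j=1}^\ell\Big(1-\frac{z^2}{t_j^2}\Big),\qquad\Pi_\ell(z)=\prod_{j>\ell}\Big(1-\frac{z^2}{t_j^2}\Big).$$
Both factors have modulus at most $\cosh|z|$.

### A. Proof of the Upper Bound (12)

Let $\gamma=\kappa/10$, $\ell=\lfloor(1-\gamma)N/2\rfloor$ and $T=(1-\gamma)\pi\ell$. Limits are taken as $s\to\infty$, which forces $N\to\infty$.

The product formula for $\Gamma$ gives $w_\gamma(x)=1/\Pi_\ell(Tx/L)$. Using $-\log(1-u)\le u/\gamma$ for $0\le u\le1-\gamma$, and $\sum_{j>\ell}(j-\frac12)^{-2}\le1/\ell$, we get
$$1\le w_\gamma\le e^{\ell/\gamma}\quad\text{on }I.$$

*Step 1: the error has small moments.* Let $\nu$ be a minimizer and $\rho=\nu-\mu$. Comparison with $\mu$ gives $\|\rho\|\le me^{CN}$. By (15) and (16),
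$$|\mathscr F[\rho](\Omega z)|\le\sigma e^{CN}\qquad(|z|\le1/2).$$
By (6), $\sigma\le m(e/s)^N$. For integers $0\le k\le(1-\gamma)N$, Cauchy's estimate therefore gives
$$\Big|\int(x/L)^k\,d\rho\Big|\le k!\Big(\frac2{\Omega L}\Big)^k\sigma e^{CN}\le(2s)^k\sigma e^{CN}\le me^{CN}s^{-\gamma N}.\tag{20}$$

From now on we rescale the window to $[-T,T]$, keeping the names of the measures. The weight becomes $1/\Pi_\ell$.

*Step 2: weighted polynomials approximate exponentials.* For $|\omega|\le1-\gamma$, consider the truncated sampling series
$$F_\omega(z)=\sum_{t\in\{\pm t_1,\dots,\pm t_\ell\}}e^{i\omega t}\operatorname{sinc}(z-t).$$
At these nodes $\sin(z-t)=-\sin t\cos z$. Hence $F_\omega=P_\omega\Pi_\ell$ for a polynomial $P_\omega$ of degree less than $2\ell$.

On the circle $|z|=\pi\ell$ we have $|P_\omega|\le2\ell e^{\pi\ell}$. The same bound holds for the coefficients of $P_\omega$ in the variable $z/T$. By (20),
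$$\Big|\int P_\omega\,d\rho\Big|\le me^{CN}s^{-\gamma N}.\tag{21}$$

The residue theorem in the strip $\Sigma=\{|\operatorname{Re}\zeta|<\pi\ell\}$ gives
$$e^{i\omega z}-F_\omega(z)=\frac{\cos z}{2\pi i}\int_{\partial\Sigma}\frac{e^{i\omega\zeta}}{(\zeta-z)\cos\zeta}\,d\zeta\qquad(z\in\Sigma).$$
On $\partial\Sigma$ we have $|e^{i\omega\zeta}/\cos\zeta|\le2e^{-\gamma|\operatorname{Im}\zeta|}$. If $z$ is within distance one of $[-T,T]$, then $|\zeta-z|\ge\gamma\pi\ell-1$. Cauchy's estimate therefore gives
$$\|e^{i\omega\,\cdot}-F_\omega\|_{C^2[-T,T]}\le C/\ell.\tag{22}$$

*Step 3: stability for the weighted measures.* Assume that the rescaled separation is at least $|\theta|/(1-2\gamma)$. Let $\tilde\mu,\tilde\nu,\tilde\rho$ be $\mu,\nu,\rho$ divided by $\Pi_\ell$. The phases of $\tilde\mu$ are those of $\mu$, and minimality gives $\|\tilde\nu\|\le\|\tilde\mu\|$.

Lemma A.4 applies to these measures with
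$$b=\sup_{|\omega|\le1-\gamma}|\mathscr F[\tilde\rho](\omega)|.$$
Since $\int F_\omega\,d\tilde\rho=\int P_\omega\,d\rho$, its part 2, together with (21) and (22), gives
$$b\le Cb/\ell+me^{CN}s^{-\gamma N}.$$
For large $\ell$ the first term can be absorbed, so $b\le2me^{CN}s^{-\gamma N}$.

*Step 4: removing the weight.* Cauchy's estimate gives $\|\Pi_\ell\|_{C^2[-T,T]}\le e^{CN}$. By part 2 of Lemma A.4,
$$\Big|\int g\,d\rho\Big|=\Big|\int g\Pi_\ell\,d\tilde\rho\Big|\le e^{CN}b\,\|g\|_{C^2}=o(m)\|g\|_{C^2}.\tag{23}$$
Let $f$ be the function from that lemma. The measure $d|\nu|-\operatorname{Re}(f\,d\nu)$ is nonnegative, and $1/\Pi_\ell\ge1$. Its mass is therefore at most $6b$, by part 1.

Taking $g=f$ in (23) now gives $\|\nu\|\le\|\mu\|+o(m)$. Taking $g=e^{i\omega x}$ gives $\mathscr F[\rho]=o(m)$ for $|\omega|\le1-\gamma$. Part 3 of Lemma A.4, applied to $\mu$ and $\nu$, proves (4).

In the original variable, the separation required is
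$$\frac{|\theta|L}{(1-2\gamma)T}=\frac{1+o(1)}{(1-2\gamma)(1-\gamma)^2}\,\frac{2|\theta|}{\pi K}.$$
Since $\gamma=\kappa/10$, this proves (12) for large $s$. ∎

### B. A Lower Bound for Arbitrary Weights

We will compare the certificates for all positions of the pair through their common envelope. The first step is an averaging lemma.

**Lemma C.1.** Let $0<d<|\theta|$, and let $u_1,u_2$ be unimodular with relative phase $\theta$. There is a positive measure $\xi$ on $\mathbb R$ with $\|\xi\|<2$ such that
$$|u_1f(y)+u_2f(y+d)|\le\int|f(y+t)|\,d\xi(t)\qquad(f\in\mathcal B_1,\ y\in\mathbb R).\tag{24}$$
Moreover, if a continuous function $v:\mathbb R\to[0,1]$ satisfies
$$v(y)+v(y+d)\le\int v(y+t)\,d\xi(t)\qquad\text{for all }y\in\mathbb R,\tag{25}$$
then $v\equiv0$.

*Proof.* Choose $\tau>1$ with $\tau d<|\theta|$. By Lemma A.3, the functional $f\mapsto u_1f(0)+u_2f(d)$ has norm less than $2$ on $\mathcal B_\tau\cap C_0(\mathbb R)$. Represent it by a complex measure of the same norm, and let $\xi$ be the variation of that measure. Applying the representation to $f(y+t)\operatorname{sinc}(\delta t)$ and letting $\delta\to0$ gives (24).

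Now assume (25). For $h>0$, put $V_h(y)=\int_y^{y+h}v$. Then $V_h(y+d)\ge V_h(y)-d$. Integrating (25) over $[y,y+h]$ gives
$$2V_h(y)-d\le\|\xi\|\sup V_h.$$
Hence $\sup V_h\le d/(2-\|\xi\|)$ for every $h$, so $v$ is integrable. Integrating (25) over $\mathbb R$ gives $2\int v\le\|\xi\|\int v$. Therefore $v\equiv0$. ∎

**Proposition C.1.** Let $0<\gamma\le1/10$. There are $\eta_0>0$ and $n_0$, depending only on $\theta,\beta,\gamma$, with the following property. If $\eta\le\eta_0$ and an integer $n\ge n_0$ satisfies
$$\Big(\frac{e^6\Omega L}n\Big)^n\le\frac\sigma m,\tag{26}$$
then every weight satisfies
$$R_\eta(w)\ge(1-5\gamma)\frac{2|\theta|L}{\pi n}.$$

*Proof.* Suppose not. Then there is a sequence of counterexamples with $n\to\infty$ and $\eta\to0$. In each one, put
$$\ell=\lceil(1+\gamma)n/4\rceil,\qquad r=2\pi\ell,\qquad T=(1+2\gamma)r,\qquad d=(1-\gamma)|\theta|.$$
For large $n$, we have $T\le2.2n$ and $dL/T\ge(1-5\gamma)2|\theta|L/(\pi n)$.

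Rescale the window to $[-T,T]$. For every $y\in[-T,T-d]$, a minimizer $\nu_y$ for the noiseless data of
$$\mu_y=a_1\delta_y+a_2\delta_{y+d}$$
then $\eta$-resolves $\mu_y$. We keep $u_j=a_j/|a_j|$ fixed along the sequence, which is possible because (3) is invariant under a global phase.

*Step 1: contact points.* Let $q_y$ and $\lambda_y$ be given by Lemma A.2. Then $|q_y|\le w$ on the window and $d\nu_y=(\bar q_y/w)\,d|\nu_y|$. Let $B_1,B_2$ be the two intervals in (4). That condition gives $|\nu_y|(B_j)\ge m/2$ and
$$\sum_{j=1}^2\int_{B_j}\Big(1-\frac{\operatorname{Re}(u_jq_y)}w\Big)d|\nu_y|\le\|\nu_y\|-\sum_{j=1}^2\operatorname{Re}\big(\bar u_j\nu_y(B_j)\big)\le3\eta m.$$
The integrands are nonnegative. So there are points $x_j\in B_j\cap[-T,T]$, depending on $y$, with
$$\operatorname{Re}(u_jq_y(x_j))\ge(1-6\eta)w(x_j).\tag{27}$$

*Step 2: polynomial approximation.* Let $M=\sup_y\max_{[-T,T]}|q_y|$, so that $0<M\le\max w$. By (17), $\|\lambda_y\|\le(1+\beta)Mm/\sigma$. Let $P_y$ be the Taylor polynomial of $q_y$ at $0$ of degree $n-1$. By (26),
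$$|q_y-P_y|\le\|\lambda_y\|\frac{(\Omega L)^n}{n!}\le(1+\beta)Me^{-5n}\quad\text{on }[-T,T].\tag{28}$$

*Step 3: a common envelope.* Define
$$\Psi(z)=\Pi_\ell(z/2)^2,\qquad Q_y(z)=\frac{P_y(z)}{D_\ell(z/2)^2},\qquad F_y=P_y\Psi=Q_y\cos^2(z/2).$$
On the window, $0\le\Psi\le e^T$. The rational function $Q_y$ has all its poles in $|z|<r$ and vanishes at infinity to order at least $\gamma n$. In particular, $F_y\in\mathcal B_1$. Put
$$v(x)=\sup_y|F_y(x)|,\qquad S=\sup_{x\in\mathbb R}v(x).$$
The number $S$ is finite, because the $P_y$ form a bounded set in a finite-dimensional space. By Bernstein's inequality, every $F_y$ is $S$-Lipschitz on $\mathbb R$, and so is $v$.

For $|z|=r$, the point $z/2$ is at distance at least $\pi/2$ from every zero of the cosine. Hence $|\cos(z/2)|^2\ge ce^{|\operatorname{Im}z|}$ on this circle. Since $|F_y(z)|\le Se^{|\operatorname{Im}z|}$, we get $|Q_y|\le CS$ there. The maximum principle outside the circle gives
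$$|Q_y(z)|\le CS(r/|z|)^{\gamma n}\qquad(|z|\ge r).\tag{29}$$

This bound has two consequences. First, $v(x)=o(S)$ uniformly for real $|x|\ge(1+\gamma)r$. So there is a point $x_*$ with
$$v(x_*)\ge S/2,\qquad T-|x_*|\ge\gamma r\to\infty.\tag{30}$$
Second, $|P_y|\le CSe^T$ on $|z|=T$, and hence on the window. With (28), this gives $M\le CSe^T$. Therefore $S>0$, and
$$|F_y-q_y\Psi|\le CSe^{2T-5n}=o(S)\quad\text{on }[-T,T],\tag{31}$$
uniformly in $y$.

*Step 4: the envelope inequality.* By (31), $v\le w\Psi+o(S)$ on the window. Multiply (27) by $\Psi(x_j)\ge0$ and use (31) again. Since $\eta\to0$, this gives
$$\operatorname{Re}(u_jF_y(x_j))\ge v(x_j)-o(S).$$
The points $x_1,x_2$ are within $\eta d$ of $y,y+d$, respectively. The Lipschitz bounds and (24) therefore give
$$v(y)+v(y+d)\le|u_1F_y(y)+u_2F_y(y+d)|+o(S)\le\int v(y+t)\,d\xi(t)+o(S),$$
uniformly for $y\in[-T,T-d]$.

The functions $v(x_*+\cdot)/S$ are $1$-Lipschitz with values in $[0,1]$. A subsequence converges locally uniformly to a function $v_\infty$. By (30) and dominated convergence, $v_\infty$ satisfies (25) on the whole line, and $v_\infty(0)\ge1/2$. This contradicts Lemma C.1. ∎

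### C. Proofs of the Lower Bound (13) and Theorem IV.2

By (6), $\sigma/m\ge(2s)^{-N}$.

For (13), take $\gamma=\kappa/10$ and $n=\lceil(1+\gamma)N\rceil$. For large $s$,
$$(e^6\Omega L/n)^n\le(e^6/s)^{(1+\gamma)N}\le(2s)^{-N}.$$
So (26) holds. Proposition C.1 gives $R_\eta(w)\ge(1-7\gamma)2|\theta|/(\pi K)$ for large $s$, which proves (13).

For Theorem IV.2, take $\gamma=1/10$ and $n=\lceil2e^6N\rceil$. Then $(e^6\Omega L/n)^n\le(2s)^{-n}\le(2s)^{-N}$ for every $s>1$. For small $\sigma/m$, we have $n_0\le n\le807N$. Proposition C.1 gives the theorem with $c_0=1/(807\pi)$.

These arguments, like the proof of failure under (9), use the residual only through Lemma A.2 and the triangle inequality. This proves Remark IV.1. ∎
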